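# THE ADAPTIVE COMPOSITE BARZILAI–BORWEIN METHOD CAN BE AS SLOW AS STEEPEST DESCENT ON OPEN SETS OF PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composite Barzilai–Borwein (BB) step size of Li and Wan is a weighted mean of the two classical BB step sizes. Its weight changes when the objective function is multiplied by a constant. We ask whether this matters for strictly convex quadratics, with an exact line search at the first iteration.

Suppose that the Hessian has norm of order one and that the initial gradient, up to a sufficiently small remainder, is shared between sufficiently small eigenvalues and eigenvalues of order one. We prove that all step sizes are then bounded independently of the dimension and the condition number $\kappa$. Hence every sufficiently ill-conditioned Hessian of a given norm has an open cone of initial gradients from which a small relative tolerance $\tau$ costs $\Theta(\kappa\log(1/\tau))$ iterations. If, in addition, the norm is sufficiently close to one and both extreme eigencomponents are present, the convergence factor is exactly $(\kappa-1)/(\kappa+1)$. In contrast, for two distinct eigenvalues and a given generic initial gradient, every fixed weight needs only $O(\log\log(\kappa/\tau))$ iterations. The main tool shows that over-relaxing a BB method by any fixed factor keeps its step sizes within a constant multiple of the first one.

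2020 *Mathematics subject classification*: primary 90C20; secondary 65K05.

*Keywords and phrases*: gradient method, step size, scaling, over-relaxation, lower complexity bound.

## 1. Introduction

Gradient methods are attractive in large-scale optimization because an iteration needs little work and storage. On ill-conditioned problems, their efficiency depends on an occasional very long step. A step size rule should therefore be judged partly by whether it ever produces one.

We study this question for the model

$$\min f(x)=\tfrac12x^TAx-b^Tx,\quad x\in R^n, \tag{1.1}$$

where $A$ is symmetric and positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$, orthonormal eigenvectors $v_1,\dots,v_n$ and condition number $\kappa=\lambda_n/\lambda_1$. The iteration is $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$. With exact line searches, it settles into a zigzag between the extreme eigenspaces [1], and its worst asymptotic factor is $(\kappa-1)/(\kappa+1)$.

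To avoid this behaviour, Barzilai and Borwein [2] introduced

$$\alpha_k^{\rm BB1}=\frac{s^Ts}{s^Ty},\qquad \alpha_k^{\rm BB2}=\frac{s^Ty}{y^Ty},$$

where $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$. Both methods converge [10], at an R-linear rate [5]. For $n=2$, the rate is R-superlinear from almost every starting point [2, 3].

Lower bounds are more recent. Li and Sun [8] exhibited, for every $A$, a BB1 trajectory with factor $(\kappa-1)/(\kappa+1)$. Yang and Yuan [12] proved that this is the worst asymptotic factor of either classical rule. These slow trajectories start in a null set and are unstable. Li, Jiang and Hong [7] gave a computer-assisted construction of open sets, for each $n\ge4$, on which BB1 converges only linearly. Their matrices are well conditioned, and the factor there is at most $0.61$.

Dai, Huang and Liu [4] analysed the means

$$\alpha_k=\mu_k\alpha_k^{\rm BB1}+(1-\mu_k)\alpha_k^{\rm BB2},\quad 0\le\mu_k\le1. \tag{1.2}$$

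For $n=2$, they proved R-superlinear convergence when a logarithmic measure of the initial imbalance between the gradient components exceeds $8\log\kappa$ [4, Theorem 2]. Li and Wan [9] proposed the adaptive and composite (CBB) step size, which is (1.2) with $\mu_k=R_2/(R_1+R_2)$ and

$$\begin{cases}R_1=\|\alpha_k^{\rm BB1}y-s\|^2-\|\alpha_k^{\rm BB2}y-s\|^2,\\ R_2=\|s/\alpha_k^{\rm BB2}-y\|^2-\|s/\alpha_k^{\rm BB1}-y\|^2.\end{cases} \tag{1.3}$$

They proved R-linear convergence, and their experiments favoured this weight over fixed weights.

The quantities $R_1$ and $R_2$ are measured in different units. We therefore ask: *can a change in the units of $f$ take away the advantage of the CBB method over steepest descent?* We show that it can, and that the normalization $\|A\|=1$ is one of the bad choices. With an exact first line search, our results are as follows.

1. Under a condition on the spectral distribution of $g_0$ (Assumption 3.1), the CBB step sizes are bounded independently of $n$ and $\kappa$ (Theorem 3.4). For a given $\|A\|$, the condition holds on an open cone for every sufficiently ill-conditioned $A$.
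2. If also $\|A\|$ is sufficiently close to one and both extreme eigencomponents of $g_0$ are nonzero, the factor is exactly $(\kappa-1)/(\kappa+1)$ (Theorem 3.8). For fixed $\|A\|$ and large $\kappa$, the zigzag is locally attracting when $0.768\ldots<\|A\|<\sqrt2$ (Proposition 3.9).
3. For two distinct eigenvalues, every fixed weight is R-superlinear whenever the two components of $g_0$ are nonzero and have different norms (Theorem 4.1). Thus the largeness condition in [4] is unnecessary for fixed weights, but cannot be dropped for the CBB weight.

Unlike the examples in [8, 12], our slow trajectories fill open sets. Unlike those in [7], they have the full steepest descent dependence on $\kappa$, and they occur for all $n\ge2$.

Section 2 identifies the CBB step as an over-relaxed BB2 step and proves a general result on over-relaxation. Section 3 contains the convergence analysis. Fixed and adaptive weights are compared in Section 4, and Section 5 concludes.

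## 2. Composite BB step size and over-relaxation

We first rewrite the CBB step size in spectral terms. The algorithm is initialized as in the quadratic experiments of [9].

**Algorithm 1** CBB method for model (1.1)

> **Step 0.** Choose $x_0$ with $g_0\ne0$. Put $\alpha_0=g_0^Tg_0/g_0^TAg_0$ and $k=0$.
>
> **Step 1.** Put $x_{k+1}=x_k-\alpha_kg_k$. Stop if $g_{k+1}=0$.
>
> **Step 2.** Obtain $\alpha_{k+1}$ from (1.2) and (1.3), increase $k$ by one and return to Step 1.

If $R_1=R_2=0$, the two BB step sizes coincide and their common value is used.

Following Akaike [1], let $w_k$ be the measure that places mass $(v_i^Tg_k)^2$ at $\lambda_i$. Write $r_k=1/\alpha_k$ and

$$\rho_k=\frac{g_k^TAg_k}{g_k^Tg_k}=\frac1{\alpha_{k+1}^{\rm BB1}},\qquad \beta_k=\frac{g_k^TA^2g_k}{g_k^TAg_k}=\frac1{\alpha_{k+1}^{\rm BB2}}.$$

Then $w_{k+1}=(1-\lambda/r_k)^2w_k$. After normalization, $w_k$ has mean $\rho_k$ and second moment $\rho_k\beta_k$, and $\lambda w_k$ has mean $\beta_k$. For every rule (1.2),

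$$\lambda_1\le\rho_k\le r_{k+1}\le\beta_k\le\lambda_n.$$

**Proposition 2.1.** *Let $\psi(\beta)=2\beta/(1+\beta^2)$. In Algorithm 1, the weight may be taken as $\mu_{k+1}=\rho_k\beta_k/(1+\rho_k\beta_k)$, and*

$$r_{k+1}=\beta_k-\frac{\beta_k^2}{1+\beta_k^2}(\beta_k-\rho_k)=\tfrac12(1+\rho_k\beta_k)\psi(\beta_k). \tag{2.1}$$

*In particular,*

$$\alpha_{k+1}\le\beta_k+1/\beta_k. \tag{2.2}$$

*Proof.* Expanding the quadratics in (1.3) about their minimizers gives $R_1=\|y\|^2(\rho_k^{-1}-\beta_k^{-1})^2$ and $R_2=\|s\|^2(\beta_k-\rho_k)^2$. Since $\|y\|^2=\rho_k\beta_k\|s\|^2$, we have $R_2=\rho_k\beta_kR_1$. Hence $\alpha_{k+1}=(\beta_k+\beta_k^{-1})/(1+\rho_k\beta_k)$, which gives all the claims. □

**Remark 2.2.** Replacing $f$ by $cf$ multiplies $\rho_k\beta_k$ by $c^2$. The quadratic test problems in [9] have Hessians bounded below by $2I$, so $\mu_k\ge4/5$ throughout those tests. They do not enter the regime studied here.

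By (2.1), the CBB step exceeds the BB2 step by a definite factor unless $\beta_k$ is small or $\rho_k/\beta_k$ is close to one. Such an excess prevents the removal of the highest eigencomponents. The next lemma makes this precise. Its induction is modelled on those of Raydan [10] and Dai and Liao [5], but runs down the spectrum, through a number of intervals independent of $n$ and $\kappa$.

**Lemma 2.3.** *For each $d\in(0,1/5]$, there is $c(d)\in(0,1/2)$ with the following property. Let $\nu_m,\dots,\nu_N$ be nonzero, finitely supported measures on $(0,\infty)$, with normalized means $\bar\lambda_k$, such that $\nu_{k+1}=(1-\lambda/r_k)^2\nu_k$. If*

$$0<r_k\le(1-2d)\bar\lambda_m\quad(m\le k<N),\qquad r_k\le\bar\lambda_{k-1}\quad(m<k<N),$$

*then $\bar\lambda_N\ge c(d)\bar\lambda_m$.*

*Proof.* Rescale so that $\nu_m$ has mass one and mean one, and put $\lambda_*=1-d$. Multiplying a measure by a constant does not affect its normalized mean, so we may assume that

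$$\nu_{k+1}=\Big(\frac{\lambda-r_k}{\lambda_*-r_k}\Big)^2\nu_k.$$

This multiplier is at least $1$ on $[\lambda_*,\infty)$, at most $d^{-2}$ on $(0,\lambda_*)$, and at most $1$ on $[2r_k-\lambda_*,\lambda_*]$. Thus

$$T_k=\int_{[\lambda_*,\infty)}\lambda\,d\nu_k$$

is nondecreasing, and $T_m\ge1-\lambda_*=d$. Put $D_j=2d(3/2)^j$ and $S_k^j=\nu_k([\lambda_*-D_j,\lambda_*))$. We claim that

$$S_k^j\le C_jT_k\quad(m\le k\le N),\qquad C_j=d^{-1-6j}. \tag{2.3}$$

The sequence $S_k^0$ is nonincreasing, which proves (2.3) for $j=0$.

Assume (2.3) for $j-1$, and use induction on $k$. For $k\le m+1$, we have $S_k^j\le d^{-2}\le d^{-3}T_k$. Let $m<k<N$. If $r_k\le\lambda_*-D_j/2$, then $S_{k+1}^j\le S_k^j$.

Otherwise $\bar\lambda_{k-1}\ge r_k>\lambda_*-3D_{j-1}/4$. Every point below $\lambda_*-D_{j-1}$ then lies at least $d/2$ below the mean of $\nu_{k-1}$. Since deviations from the mean integrate to zero,

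$$\frac d2\,\nu_{k-1}((0,\lambda_*-D_{j-1}))\le S_{k-1}^{j-1}+T_{k-1}\le2C_{j-1}T_{k-1}.$$

Hence $S_{k-1}^j\le(1+4/d)C_{j-1}T_{k-1}\le d^{-2}C_{j-1}T_{k-1}$, and $S_{k+1}^j\le d^{-4}S_{k-1}^j\le C_jT_{k+1}$. This proves (2.3).

Let $J$ be the least index with $D_J\ge1$. The mass of $\nu_N$ is at most $(C_J+2)T_N$, and its first moment is at least $T_N$. We may take $c(d)=1/(C_J+2)$. □

Relaxation of undelayed step sizes is studied in [6, 11]. For the delayed ones, the lemma has a consequence that needs no assumption on the matrix or the starting point. Note that $\alpha_1^{{\rm BB}i}$ depends only on $A$ and $g_0$.

**Theorem 2.4.** *For each $\omega>1$, there is a constant $C(\omega)$ with the following property. Let $A$ be SPD, $g_0\neq0$ and $i\in\{1,2\}$. If a gradient method for (1.1) satisfies $\alpha_0\ge\omega\alpha_1^{{\rm BB}i}$ and $\alpha_k\ge\omega\alpha_k^{{\rm BB}i}$ for $k\ge1$, then*

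$$\alpha_k^{{\rm BB}i}\le C(\omega)\,\alpha_1^{{\rm BB}i}\quad\text{for all }k\ge1.$$

*Proof.* Let $\nu_k=\lambda^{i-1}w_k$. Each $r_k$ is smaller than the largest point in the support of $\nu_0$, so no $\nu_k$ vanishes. Choose $d\in(0,1/5]$ with $1-2d\ge1/\omega$. Given $N$, let $m$ maximize $\bar\lambda_m$ over $0\le m\le N$. Lemma 2.3 gives $\bar\lambda_N\ge c(d)\bar\lambda_m\ge c(d)\bar\lambda_0$. □

## 3. Convergence analysis

In this section, we bound the step sizes of Algorithm 1 and then determine its exact rate for normalized Hessians. Fix $\theta\in(0,1/4]$, and let $0<\epsilon<\theta$.

**Assumption 3.1.** We have $\lambda_n\le1/\theta$ and

$$w_0((0,\epsilon])\ge\theta\|g_0\|^2,\qquad w_0([\theta,\infty))\ge\theta\|g_0\|^2,\qquad w_0((\epsilon,\theta))\le\epsilon\|g_0\|^2.$$

No gap in the spectrum of $A$ is required. The assumption implies that $\beta_0\ge\rho_0\ge\theta^2$. For $a>\epsilon$, define

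$$U_k=w_k((0,\epsilon]),\qquad W_k(a)=w_k((\epsilon,a])/U_k,\qquad W_k=W_k(\lambda_n).$$

**Lemma 3.2.** *Let Assumption 3.1 hold, and suppose that $1\le M\le1/(2\epsilon)$, $U_k>0$ and $\alpha_k\le M$. Put $K_M=(2M/\theta)^2$. Then, for $a>\epsilon$ and $0<h<1$:*

1. *$U_{k+1}>0$ and $W_{k+1}(a)\le K_MW_k(a)$;*
2. *if $2r_k\ge a+2\epsilon$, then $W_{k+1}(a)\le qW_k(a)$, where $q<1$ depends only on $A$, $a$ and $\epsilon$;*
3. *if $\beta_k\le(1-h)a$, then $W_k\le(W_k(a)+\epsilon/a)/h$;*
4. *if $\rho_k\le(1-h)a$, then $W_k\le(W_k(a)+1-h)/h$.*

*Proof.* We have $U_{k+1}\ge(1-\alpha_k\epsilon)^2U_k$. Relative to $U_k$, the mass at $\lambda$ is therefore multiplied by at most $(\lambda-r_k)^2/(r_k-\epsilon)^2\le K_M$. For each eigenvalue in $(\epsilon,a]$, this quotient is continuous and less than one for $r_k\in[a/2+\epsilon,\lambda_n]$. This proves (1) and (2).

In case (3), Markov's inequality for $\lambda w_k$ gives

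$$ha(W_k-W_k(a))\le(1-h)(\epsilon+aW_k(a)).$$

In case (4), the same inequality for $w_k$ gives $h(W_k-W_k(a))\le(1-h)(1+W_k(a))$. □

A bound on the step sizes yields a bound on $W_k$. Through Lemma 2.3, a bound on $W_k$ yields one on the step sizes. The argument closes because the constant $B$ below does not depend on $M$.

**Lemma 3.3.** *There is $B=B(\theta)$ with the following property. Let $M\ge M_0=2\theta^{-2}$, and let Assumption 3.1 hold with $\epsilon$ sufficiently small in terms of $\theta$ and $M$. If $\alpha_k\le M$ for $k<N$, then $W_k\le B$ for $k\le N$.*

*Proof.* Put $\gamma=\theta/4$ and assume that $\epsilon\le1/(24M)$. Implied constants depend only on $\theta$ and $M$, and all indices are at most $N$.

Let $1/M\le a\le\gamma$ and $k\ge1$. Since $\beta_{k-1}\le1/\theta\le1/(4a)$, inequality (2.2) shows that $r_k\le2a/3$ forces $\beta_{k-1}\le4a/5$. By Lemma 3.2(3),

$$r_k\le2a/3\quad\Longrightarrow\quad W_{k-1}\le5(W_{k-1}(a)+M\epsilon). \tag{3.1}$$

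*Step 1: $W_k(\gamma)=O(\epsilon)$.* This holds for $k=0,1$, by Assumption 3.1 and Lemma 3.2(1). By Lemma 3.2(2), $W_k(1/M)\le\epsilon/\theta$ for all $k$.

Suppose that $W_k(a)=O(\epsilon)$ for all $k$, where $1/M\le a<\gamma$, and put $a'=\min\{5a/4,\gamma\}$. For $k\ge1$, either $W_{k+1}(a')\le W_k(a')$ or $2r_k<a'+2\epsilon\le4a/3$. In the second case, (3.1) gives $W_{k+1}(a')\le K_M^2W_{k-1}=O(\epsilon)$. Thus the bound passes from $a$ to $a'$. The number of repetitions needed to reach $\gamma$ depends only on $\theta$ and $M$.

*Step 2: a growth bound independent of $M$.* If $k<N$ and $\alpha_k>M_0$, then $k\ge1$ and $r_k\le2\gamma/3$. Step 1 and (3.1) give $W_{k-1}=O(\epsilon)$. Hence $W_{k+1},W_{k+2}\le1$ for small $\epsilon$. Writing $K_0=K_{M_0}$, we obtain

$$W_0,W_1\le K_0/\theta,\qquad W_{k+1}\le\max\{1,K_0^2W_{k-1}\}\quad(k\ge1). \tag{3.2}$$

*Step 3: the remaining eigenvalues.* Suppose that $W_k(a)\le B'$ for all $k$, where $a\ge\gamma$. By Step 1, this holds with $a=\gamma$ and $B'=1$ for small $\epsilon$. For $k\ge1$, either $W_{k+1}(5a/4)\le W_k(5a/4)$ or $\rho_{k-1}\le r_k\le2a/3$. In the second case, Lemma 3.2(4) gives $W_{k-1}\le3(B'+1)$. By (3.2),

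$$W_k(5a/4)\le\max\{K_0/\theta,\ 3K_0^2(B'+1)\}\quad\text{for all }k.$$

We reach $a\ge1/\theta$ after a number of repetitions depending only on $\theta$, and none of the resulting bounds involves $M$. □

We can now prove the main result.

**Theorem 3.4.** *There are positive constants $\epsilon_0$, $M$ and $C$, depending only on $\theta$ and satisfying $M\epsilon_0\le1/2$, with the following property. If Assumption 3.1 holds with $\epsilon\le\epsilon_0$, then Algorithm 1 does not terminate, and*

$$\theta\le\alpha_k\le M\quad\text{for all }k.$$

*Moreover, if $\Pi$ is the spectral projector of $A$ for $(0,\epsilon]$, then*

$$\|(I-MA)^k\Pi g_0\|\le\|g_k\|\le C\|(I-\theta A)^k\Pi g_0\|. \tag{3.3}$$

*Proof.* Take $B$ from Lemma 3.3, and define, in this order,

$$\delta=\frac1{4(1+B)},\qquad d=\frac{\delta\theta^4}{10},\qquad M=\frac1\theta+\frac1{c(d)\theta^2}.$$

Then $M\ge M_0$. Choose $\epsilon_0\le\min\{\delta\theta^2/2,1/(2M)\}$ small enough for Lemma 3.3 to apply with this $M$.

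We have $\alpha_0\le M$. Suppose that $\alpha_k\le M$ for $k\le N$. Then $U_{N+1}>0$, and Lemma 3.3 gives $U_k\ge4\delta\|g_k\|^2$ for $k\le N$. By the Cauchy–Schwarz inequality,

$$\rho_k\le\epsilon+\sqrt{(1-4\delta)\rho_k\beta_k}\le\epsilon+(1-2\delta)\beta_k.$$

Let $m$ maximize $\beta_m$ over $0\le m\le N$, so that $\beta_m\ge\theta^2$, and let $k\le N$. If $\beta_k\ge\theta^2/2$, then $\rho_k\le(1-\delta)\beta_k$, and (2.1) gives

$$r_{k+1}\le(1-\delta\theta^4/5)\beta_k\le(1-2d)\beta_m.$$

If $\beta_k<\theta^2/2$, then $r_{k+1}\le\beta_k\le\beta_m/2$. Also $r_0=\rho_0\le(1-\delta)\beta_0$. Lemma 2.3 therefore applies to the measures $\lambda w_k$ and yields $\beta_N\ge c(d)\theta^2$. By (2.2), $\alpha_{N+1}\le M$, which completes the induction.

Finally, $\alpha_k\ge1/\lambda_n\ge\theta$, and (3.3) follows from $U_k\le\|g_k\|^2\le(1+B)U_k$. □

For $0<\tau<1$, let $N(\tau)$ be the first $k$ with $\|g_k\|\le\tau\|g_0\|$.

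**Corollary 3.5.** *Under the assumptions of Theorem 3.4, if $v_1^Tg_0\neq0$, then*

$$\frac{\theta\kappa}{2M}\ln\frac{|v_1^Tg_0|}{\tau\|g_0\|}\le N(\tau)\le1+\frac{\kappa}{\theta^2}\ln\frac C\tau.$$

*Proof.* Combine (3.3) with $\theta\le\lambda_n\le1/\theta$ and $1-M\lambda_1\ge e^{-2M\lambda_1}$. □

**Remark 3.6.** The theorem covers the following situations.

(a) Let $A$ be any SPD matrix with $\theta\le\lambda_n\le1/\theta$ and $\lambda_1\le\epsilon_0$. Whatever its other eigenvalues, Assumption 3.1 holds with $\epsilon=\epsilon_0$ on an open cone about $v_1+v_n$. The aperture of the cone depends only on $\theta$.

(b) Let $A=H+\epsilon I$ regularize a fixed nonzero, singular, positive semidefinite matrix $H$, and let $x_0=0$. Suppose that $b$ lies neither in the range nor in the kernel of $H$, as is true of almost every $b$. Then Assumption 3.1 holds for some $\theta=\theta(H,b)$ and all small $\epsilon$. The step sizes thus stay bounded as $\epsilon\to0$, although $1/\lambda_1\to\infty$.

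We turn to the exact rate when $\lambda_n$ is close to one. From now on, $M$ is the constant of Theorem 3.4 and $K=K_M$.

**Lemma 3.7.** *Let $\zeta>0$. If Assumption 3.1 holds, $|\lambda_n-1|\le\epsilon$, and $\epsilon$ is sufficiently small in terms of $\theta$ and $\zeta$, then $W_k\le\zeta$ and $\rho_k\beta_k\le\zeta$ for all large $k$.*

*Proof.* Write $\overline W(a)=\limsup_kW_k(a)$. Suppose that $W_{k-1}\le D$ for all large $k$ satisfying $2r_k<a'+2\epsilon$. Lemma 3.2 then gives $W_{k+1}(a')\le\max\{qW_k(a'),K^2D\}$ for large $k$, so

$$\overline W(a')\le K^2D. \tag{3.4}$$

Fix $\eta\in(0,1/10]$, put $h=\eta/8$, and let $1/M\le a<a'\le\min\{(1+h)a,1-\eta\}$. The function $\psi$ increases on $(0,1]$ and decreases afterwards, and

$$\psi((1-h)a)\ge\frac{2(1-h)a}{2-\eta}\ge(1+2h)a,\qquad\psi(1+\epsilon)\ge1-\epsilon.$$

For small $\epsilon$, it follows that $\psi\ge a'+2\epsilon$ on $[(1-h)a,1+\epsilon]$. By (2.1), $2r_k<a'+2\epsilon$ therefore implies that $\beta_{k-1}\le(1-h)a$. Lemma 3.2(3) and (3.4) give

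$$\overline W(a')\le K^2(\overline W(a)+M\epsilon)/h.$$

Starting from $\overline W(1/M)\le\epsilon/\theta$, we obtain $\overline W(1-\eta)\le C(\theta,\eta)\epsilon$.

Now take $a=1-\eta$ and $a'=\lambda_n$, and suppose that $2r_k<a'+2\epsilon\le1+3\epsilon$. If $\beta_{k-1}\le(1-\eta)a$, then Lemma 3.2(3) gives $W_{k-1}\le(W_{k-1}(a)+2\epsilon)/\eta$. Otherwise $1-2\eta\le\beta_{k-1}\le1+\epsilon$, and, for small $\epsilon$,

$$1+\rho_{k-1}\beta_{k-1}=\frac{2r_k}{\psi(\beta_{k-1})}\le(1+3\epsilon)(1+\tfrac52\eta^2)\le1+3\eta^2.$$

Then $\rho_{k-1}\le\eta a$, and Lemma 3.2(4) gives $W_{k-1}\le(W_{k-1}(a)+\eta)/(1-\eta)$.

In both cases, $W_{k-1}\le2\eta$ for small $\epsilon$ and large $k$. Hence $\limsup W_k\le2K^2\eta$ by (3.4). Since $\rho_k\beta_k\le\epsilon^2+\lambda_n^2W_k$, it suffices to choose first $\eta$ and then $\epsilon$ small. □

Suppose that $w_0$ has positive mass at $\lambda_1$ and at $\lambda_n>\lambda_1$. By induction, so does every $w_k$, and $\lambda_1<r_k<\lambda_n$. Put

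$$z_k=\frac{w_k(\{\lambda_n\})}{w_k(\{\lambda_1\})},\qquad u_k=\frac1{\kappa z_k},\qquad\text{so that}\quad u_{k+1}=u_k\Big(\frac{r_k-\lambda_1}{\lambda_n-r_k}\Big)^2. \tag{3.5}$$

If $w_k$ is supported on $\{\lambda_1,\lambda_n\}$, then (2.1) shows that $(\lambda_n-r_{k+1})/(r_{k+1}-\lambda_1)$ is the value at $(z_k,u_k)$ of

$$F=\frac{\beta^2(1+u)+u(1+z)}{\beta^2z(1+u)+1+z},\qquad\beta=\frac{u\lambda_1+\lambda_n}{1+u}=\lambda_n\frac{1+zu^2}{1+u}. \tag{3.6}$$

Using the last expression for $\beta$, regard $F$ as a smooth positive function of independent variables $z,u\ge0$ and $\lambda_n>0$. Let $\phi(t)$ be the value of $2\ln F$ at $u=e^t$, $z=e^{-t}/\kappa$. Then

$$\phi'=2(u\partial_u-z\partial_z)\ln F. \tag{3.7}$$

In particular, there is an absolute constant $c_0\in(0,1)$ such that $|\phi'|\le1/2$ whenever $z,u\le c_0$ and $1/2\le\lambda_n\le2$.

**Theorem 3.8.** *There is $\epsilon_1=\epsilon_1(\theta)>0$ with the following property. Let Assumption 3.1 hold with $\epsilon\le\epsilon_1$, let $|\lambda_n-1|\le\epsilon$, and let $g_0$ have nonzero components in both extreme eigenspaces. Then Algorithm 1 satisfies*

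$$\lim_{k\to\infty}\alpha_k=\frac2{\lambda_1+\lambda_n},\qquad\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\kappa-1}{\kappa+1}.$$

*Proof.* Take $\zeta\le1/(4M)$ sufficiently small in terms of $c_0$, and take $\epsilon\le\zeta$ as in Lemma 3.7. Throughout, $k$ is large. Theorem 3.4 and (2.1) give

$$2/M\le2r_k\le1+\zeta. \tag{3.8}$$

*Step 1: the interior components disappear.* Let $\lambda\in(\lambda_1,\lambda_n)$ be an eigenvalue. If $\lambda\le1/M$, then $\lambda+\lambda_1<2/M$. By (3.8), $|\lambda-r_k|/(r_k-\lambda_1)$ is then bounded by a constant less than one. If $\lambda>1/M$, then $\lambda+\lambda_n>1+\zeta$, and the same is true of $|\lambda-r_k|/(\lambda_n-r_k)$. Thus $w_k((\lambda_1,\lambda_n))/\|g_k\|^2$ tends to zero geometrically.

*Step 2: eventually $z_k,u_k\le c_0$.* Step 1 and $W_k\le\zeta$ give $z_k\le2\zeta\le c_0$. By (3.5) and (3.8), $u_{k+1}\le\sqrt2\,u_k$. Hence $u_{k-1}<c_0/2$ implies that $u_{k+1}<c_0$.

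If instead $u_{k-1}\ge c_0/2$, then Step 1 gives

$$\beta_{k-1}\le\lambda_1+\frac{\lambda_n}{1+c_0/2}+o(1)\le1-\frac{c_0}4.$$

Consequently, $2r_k\le(1+\zeta)\psi(1-c_0/4)\le1-\zeta<\lambda_1+\lambda_n$. Thus $u_{k+1}\le\max\{qu_k,c_0\}$ for a constant $q<1$, and the claim follows.

*Step 3: convergence.* Put $t_k=\ln u_k$ and $\Delta_k=t_{k+1}-t_k$. By Step 2, $t_k$ eventually lies in a compact interval on which $|\phi'|\le1/2$. By Step 1,

$$\Delta_k=-\phi(t_{k-1})+e_k,\qquad\sum|e_k|<\infty.$$

This is a delayed gradient iteration for a primitive $\Phi$ of $\phi$, and the usual descent estimate gives

$$\Phi(t_{k+1})-\Phi(t_k)\le\phi(t_k)\Delta_k+\tfrac14\Delta_k^2\le-\tfrac12\Delta_k^2+\tfrac14\Delta_{k-1}^2+|e_k\Delta_k|.$$

Summation shows that $\sum\Delta_k^2<\infty$. Hence $\Delta_k\to0$, and (3.5) gives $r_k\to(\lambda_1+\lambda_n)/2$. Both $|1-\alpha_k\lambda_1|$ and $|1-\alpha_k\lambda_n|$ then tend to $(\kappa-1)/(\kappa+1)$, and Step 1 yields the second limit. □

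For every $n\ge2$, the hypotheses hold on a nonempty open set of pairs $(A,g_0)$ with arbitrarily large condition numbers.

The zigzag remains locally attracting over a much wider range of scales. Call a fixed point of the map

$$(w_k/\|g_k\|^2,\ r_k)\mapsto(w_{k+1}/\|g_{k+1}\|^2,\ r_{k+1})$$

a *zigzag state* if its measure has support $\{\lambda_1,\lambda_n\}$.

**Proposition 3.9.** *Let $\ell_-=((23-\sqrt{17})/32)^{1/2}=0.768\ldots$, and fix $\ell>0$ with $\ell\ne\ell_-,\sqrt2$. Let $A$ be SPD, with $\lambda_n=\ell$ and $\kappa$ sufficiently large in terms of $\ell$. Then zigzag states of the CBB method exist. They are all locally attracting if $\ell_-<\ell<\sqrt2$, and all unstable otherwise.*

*Proof.* Zigzag states correspond to zeros of $\phi$, which exist because $\phi(t)\to\pm\infty$ as $t\to\pm\infty$. Use as coordinates $t_k$, $\Delta_k$ and the ratios of the interior masses to the mass at $\lambda_1$. The Jacobian at a zigzag state is block triangular. An interior eigenvalue $\lambda$ contributes the multiplier

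$$\Big(\frac{2\lambda-\lambda_1-\lambda_n}{\lambda_n-\lambda_1}\Big)^2<1.$$

The other two multipliers solve $X^2-X+\phi'=0$. The state is therefore attracting if $0<\phi'<1$ and unstable if $\phi'>1$.

By (3.6), the equation $F=1$ reads $\beta^2(1+u)(1-z)=(1+z)(1-u)$. Since $zu=1/\kappa<1$, this forces $z,u<1$. As $\kappa\to\infty$, every limit point of the solutions satisfies

$$zu=0,\qquad\ell^2(1-z)=(1+z)(1-u^2).$$

*Case (a): $\ell>1$.* The limit has $u=0$ and $z=(\ell^2-1)/(\ell^2+1)$. On $u=0$, we have $F=\ell^2/(1+(1+\ell^2)z)$, so (3.7) gives $\phi'\to2(1-\ell^{-2})$. This limit is positive and increasing in $\ell$, and equals one at $\ell=\sqrt2$.

*Case (b): $\ell\le1$.* The limit has $z=0$ and $u=\sqrt{1-\ell^2}$. On $z=0$, we have $F=u+\ell^2/(1+u)$, so $\phi'\to4u^2/(1+u)$. This limit decreases in $\ell$ and equals one at $u=(1+\sqrt{17})/8$, that is, at $\ell=\ell_-$. Moreover, $\phi'>0$ for finite $\kappa$. Indeed, $\rho$ and $\beta$ have negative derivatives in $t$ and $\beta\le1$, so $(1+\rho\beta)\psi(\beta)$ has a negative derivative too. □

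## 4. Comparison of fixed and adaptive weights

In this section, $A$ has exactly two distinct eigenvalues, with arbitrary multiplicities, and the first step is that of Algorithm 1. Then $z_1=1/z_0$. We show that the slowdown comes from the adaptive weight and occurs at moderate condition numbers.

### 4.1. Fixed weights

The proof below uses a logarithmic recurrence, as in [2–4]. Centring it at its equilibrium removes the need for a large initial imbalance.

**Theorem 4.1.** *Let $A$ have two distinct eigenvalues, and let $z_0\in(0,\infty)\setminus\{1\}$. After an exact first line search, use (1.2) with a fixed $\mu\in[0,1]$. Then $\|g_k\|\to0$ R-superlinearly, and $N(\tau)\le10+6j$ for every integer $j\ge0$ satisfying*

$$(8/5)^j|\ln z_0|\ge\ln(\sqrt2\,\kappa^2/\tau).$$

*Proof.* Substituting (1.2) into (3.5) gives $u_{k+2}=u_{k+1}/F_\mu(u_k)^2$, where

$$F_\mu(u)=\frac{u(u+P)}{Qu+1},\qquad P=1-\mu+\mu\kappa,\qquad Q=1-\mu+\mu/\kappa\le1.$$

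The equation $F_\mu=1$ has a unique positive root $u_*$. Since $F_\mu(u)\le F_1(u)=\kappa u$, we have $\kappa u_*\ge1$. For $p>0$,

$$F_\mu(u_*p)-1=(p-1)\frac{1+u_*^2p}{1+Qu_*p}.$$

With $S=\sqrt{1+p}$, the last fraction is at least $2/(1+S)$, because

$$(1+S)(1+u_*^2p)-2(1+u_*p)=(S-1)(1-(1+S)u_*)^2.$$

For $p\ge1$, it follows that $F_\mu(u_*p)\ge1+(p-1)/(1+\sqrt p)=\sqrt p$. For $p\le1$, the bound $S\le1+p/2$ and the arithmetic–geometric mean inequality give $F_\mu(u_*p)\le5p/(4+p)\le p^{4/5}$. Thus $\xi_k=\ln(u_k/u_*)$ satisfies

$$\xi_{k+2}=\xi_{k+1}-c_k\xi_k,$$

where $c_k\ge1$ always and $c_k\ge8/5$ when $\xi_k<0$.

Let $\xi_k\ne0$. If $\xi_k\xi_{k+1}\le0$, then $\xi_{k+2}/\xi_k\le-c_k$. Otherwise the identity $\xi_{k+3}=(1-c_{k+1})\xi_{k+1}-c_k\xi_k$ gives $\xi_{k+3}/\xi_k\le-c_k$. Since $|\xi_1-\xi_0|=2|\ln z_0|$, there are therefore indices with $k_0\le4$ and $4\le k_{j+1}-k_j\le6$ such that

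$$\xi_{k_j}\ge X_j:=(8/5)^j|\ln z_0|,\qquad\text{and hence}\qquad z_{k_j}\le e^{-X_j}.$$

The mass at $\lambda_1$ never increases, and

$$0<1-\alpha_{k+1}\lambda_1\le\frac{\beta_k-\lambda_1}{\lambda_1}=\frac{\kappa-1}{1+u_k}\le\kappa^2z_k.$$

Applying this at $k=k_j$ and using $z_{k_{j+1}}\le1$, we obtain

$$\|g_{k_{j+1}}\|\le\sqrt2\,\kappa^2e^{-X_j}\|g_0\|,\qquad k_{j+1}\le10+6j.$$

This proves the bound on $N(\tau)$. Each intervening step multiplies $\|g_k\|$ by at most $\kappa$, so $\|g_k\|^{1/k}\to0$. □

### 4.2. The adaptive weight

**Proposition 4.2.** *Let the distinct eigenvalues of $A$ be $\epsilon\le10^{-3}$ and $1$, and let $1\le z_0\le2$. Then Algorithm 1 satisfies $\alpha_k\le5/2$ for all $k$.*

*Proof.* Here $z_{k+2}=z_{k+1}F(z_k)^2$, where

$$F(z)=\frac{1-r}{r-\epsilon},\qquad2r=(1+\sigma)\psi(\beta),\qquad\sigma=\frac{\epsilon^2+z}{1+z},\qquad\beta=\frac{\epsilon^2+z}{\epsilon+z}.$$

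We use four estimates.

(a) Since $\psi\le1$, we have $F(z)\ge(1+\epsilon)/(1-\epsilon+2z)\ge1/(1+2z)$.

(b) If $z\ge\epsilon$, then $\beta\ge1/2$, so $r\ge2/5$ and $F^4<6$.

(c) If $z\le4\epsilon$, then $\sigma\le0.005$ and $\beta\le0.81$, so $r<1/2$ and $F>1$.

(d) If $z\ge1/50$, then $\sigma\ge1/51$ and $\beta\ge20/21$, so $2r>1.018$ and $F<1$. If $z\ge1$, then $r>0.74$ and $F<2/5$.

Since $z_1=1/z_0\in[1/2,1]$, estimates (a) and (d) give

$$\tfrac1{50}\le z_2\le\tfrac16,\qquad\tfrac1{400}\le\frac{z_0}{(1+2z_0)^2(2+z_0)^2}\le z_3\le z_2,\qquad\tfrac9{16}z_3\le z_4\le z_3.$$

Thus $z_2,z_3,z_4\in[\epsilon,1/6]$. Suppose that $z_{k-2},z_{k-1},z_k$ lie in this interval, and note that $z_{k+1}=z_{k-1}F(z_{k-2})^2F(z_{k-1})^2$. If $z_{k+1}>z_k$, then $z_{k-1}<1/50$ by (d), and $z_{k+1}<6/50$ by (b). If $z_{k+1}<z_k$, then $z_{k-1}>4\epsilon$ by (c), and $z_{k+1}>4\epsilon(3/4)^4>\epsilon$ by (a).

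Hence $z_k\ge\epsilon$ for all $k$, and (b) gives $\alpha_{k+1}\le5/2$. Finally, $\alpha_0\le(1+z_0)/z_0\le2$. □

Table 1 evaluates Theorem 4.1 and the bound $\|g_k\|\ge(1-2.5/\kappa)^k|v_1^Tg_0|$ from Proposition 4.2. Its entries are proved bounds in exact arithmetic.

**Table 1.** Bounds on $N(10^{-5})$ for $A={\rm diag}(1/\kappa,1)$ and $g_0=(1,\sqrt2)^T$.

| $\kappa$ | Every fixed $\mu\in[0,1]$ | CBB |
|---|---|---|
| $10^3$ | at most 58 | more than 4300 |
| $10^4$ | at most 64 | more than 43 000 |
| $10^5$ | at most 64 | more than 438 000 |

## 5. Conclusions

The units of the objective function matter for the CBB method. Under Assumption 3.1 with small $\epsilon$, its gradient norms lie, up to a constant factor, between those of two constant step size iterations, uniformly in $n$ and $\kappa$. For Hessians of norm close to one, it attains the worst steepest descent factor on an open set in every dimension $n\ge2$. The cause is that the composite step over-relaxes BB2, and Theorem 2.4 shows that fixed over-relaxation alone rules out long steps.

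The constants in Section 3 are far from optimal. The full range of scales in Proposition 3.9 is established only for local attraction, and the superiority of fixed weights is proved only for two distinct eigenvalues. Our results do not cover the switching variant CABB of [9], which takes an unrelaxed BB2 step when the two classical step sizes are far apart.

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", *Ann. Inst. Statist. Math.* **11** (1959) 1–16.

[2] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods", *IMA J. Numer. Anal.* **8** (1988) 141–148.

[3] Y. H. Dai, "A new analysis on the Barzilai–Borwein gradient method", *J. Oper. Res. Soc. China* **1** (2013) 187–198.

[4] Y. H. Dai, Y. Huang and X. W. Liu, "A family of spectral gradient methods for optimization", *Comput. Optim. Appl.* **74** (2019) 43–65; arXiv:1812.02974.

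[5] Y. H. Dai and L. Z. Liao, "R-linear convergence of the Barzilai and Borwein gradient method", *IMA J. Numer. Anal.* **22** (2002) 1–10.

[6] R. Haycroft, L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, "Optimal experimental design and quadratic optimization", *Tatra Mt. Math. Publ.* **39** (2008) 115–123.

[7] D. Li, X. Jiang and M. Hong, "Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$", Preprint, 2026, arXiv:2607.21579.

[8] D. Li and R. Sun, "On a faster R-linear convergence rate of the Barzilai–Borwein method", Preprint, 2021, arXiv:2101.00205.

[9] T. Li and Z. Wan, "New adaptive Barzilai–Borwein step size and its application in solving large-scale optimization problems", *ANZIAM J.* **61** (2019) 76–98.

[10] M. Raydan, "On the Barzilai and Borwein choice of steplength for the gradient method", *IMA J. Numer. Anal.* **13** (1993) 321–326.

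[11] M. Raydan and B. F. Svaiter, "Relaxed steepest descent and Cauchy–Barzilai–Borwein method", *Comput. Optim. Appl.* **21** (2002) 155–167.

[12] S. Yang and Y. X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces", Preprint, 2026, arXiv:2608.07839.
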